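\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\W}{\mathrm W_2}
\newcommand{\tb}{\underline t}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\conv}{conv}

\title{A Short Proof that Flow Matching Adapts to Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumar, Wang and Lin (2026) state that flow matching with ReLU networks estimates an $\alpha$-H\"older density on a closed $d$-dimensional manifold at the $\W_2$ rate $n^{-(\alpha+1)/(2\alpha+d)}$, up to logarithms, provided the true velocity is one-sided Lipschitz. We first prove their theorem, as stated, in half a page. The proof is short for an unwelcome reason: on every closed manifold, the Lipschitz hypothesis fails once $n$ is large. We then give a self-contained proof of the same rate, with fewer logarithms, that does not use this hypothesis. It applies to connected manifolds and to a modified estimator, in which the Lipschitz constraint on the networks is replaced by one that can be met. The main step is an inequality that bounds the squared Wasserstein error by the excess flow-matching risk. Network approximation reduces to Taylor's formula and quadrature.
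\end{abstract}

\section{Introduction}

Flow matching \cite{AV,Lip,Liu} learns a velocity field by least squares and generates samples by integrating it from Gaussian noise. When the target lives on a $d$-dimensional manifold $\M\subset\R^D$, one hopes for an error governed by $d$ and not by $D$. The main theorem of Kumar, Wang and Lin \cite[Theorem 2]{KWL} asserts this, at a nearly minimax rate.

Their argument imports a three-regime score approximation theorem from the theory of diffusion models \cite[Lemma B.3]{TY24} and applies an oracle inequality. It then propagates the velocity error by Gr\"onwall's lemma. For this last step, a one-sided Lipschitz bound is assumed for the true velocity and imposed on the networks.

We show that this assumption forces $n$ to be bounded, from which the stated theorem follows at once. Since such a proof says nothing about adaptivity, most of the paper is devoted to a second proof, which obtains the rate without the assumption.

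\subsection{List of contributions}
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item We prove the theorem of \cite{KWL}, for their estimator and under their hypotheses, from one lemma on posterior covariances (Theorem~\ref{thm:main}A).
\item We prove the rate with no Lipschitz hypothesis (Theorem~\ref{thm:main}B). The estimator is still an empirical risk minimizer over sparse ReLU networks, followed by the deterministic ODE. Its constraints, network sizes and time weights differ from those of \cite{KWL}; see Section~\ref{sec:est}.
\item Neither proof uses a lemma of \cite{KWL} or a score approximation theorem. The only fact about networks that we import is that they can multiply two numbers. No Laplace expansion is needed, and no network has to compute the projection onto $\M$.
\end{itemize}

\subsection{Other relevant literature}

Separate networks on time slabs, with errors weighted by the noise level, go back to Oko, Akiyama and Suzuki \cite{OAS}. On manifolds, nearly minimax $\mathrm W_1$ rates for stochastic samplers are proved in \cite{TY24,ADR,Zh,Fu}. Chakraborty, Berthet and Bartlett \cite{CBB} avoid Lipschitz conditions in flow matching by sampling with an SDE; their rate does not use smoothness.

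For the ODE, St\'ephanovitch, Aamari and Levrard \cite{SAL} give a concise proof for convex supports, and Gao and Jiao \cite{GJ} treat the cube. Both rely on one-sided Lipschitz bounds, which do hold there. Gao and Jiao also control the bias by a piecewise polynomial surrogate and entropy dissipation, and theirs is the closest precedent for our approximation step. The difficulty with uniform one-sided bounds is illustrated on the sphere by St\'ephanovitch \cite[Section 5.2]{St}. Lemma~\ref{lem:cov} covers every closed manifold.

Several of our tools are borrowed. The entropy identity \eqref{eq:kl} is Verd\'u's \cite{Ve}, and the Jensen bound in Lemma~\ref{lem:typ} is due to Jiang and Zhang \cite{JZ}. Moment matching for Gaussian mixtures follows Ghosal and van der Vaart \cite{GV}. Lemma~\ref{lem:dual} is a pointwise form of an inequality of Bo{\l}botowski and Bouchitt\'e \cite{BB}. Lemma~\ref{lem:tr} is in the spirit of the negative-norm bounds of \cite{Pe,NB,Di}. The Alekseev--Gr\"obner formula used in Lemma~\ref{lem:flow} was applied to flow matching in \cite{BDD}.

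\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\varphi_s$ for the density of $N(0,s^2I_D)$. Constants in $C$, $O(\cdot)$ and $\lesssim$ depend only on the dimensions and on the fixed parameters in the assumptions. With $\alpha,\beta$ the smoothness indices of Section~\ref{sec:res}, put
\[
h=n^{-1/(2\alpha+d)},\qquad \ell=\log n,\qquad \delta=h^\beta,\qquad \eta=\delta^{12D}.
\]
The Hellinger distance is $H(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$. It decreases under Markov kernels and satisfies $H^2\le\KL$. By the triangle inequality,
\begin{equation}\label{eq:hel}
\|g\|_{L^2(q)}\le\|g\|_{L^2(p)}+\|g\|_\infty H(p,q),\qquad\text{and so}\qquad q(A)\le2p(A)+2H^2(p,q).
\end{equation}

\section{Flow matching}

\paragraph{Linear interpolation.}
The target $\pi$ is supported in $[-C_\M,C_\M]^D$. Let $\cP$ be the set of all probability measures on $[-C_\M-1,C_\M+1]^D$. For $\nu\in\cP$, take independent $X_1\sim\nu$ and $X_0\sim N(0,I_D)$, and let $p_t^\nu$ be the density of $X_t=tX_1+(1-t)X_0$. The velocity of $\nu$ is
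\[
v^\nu(x,t)=\E[X_1-X_0\mid X_t=x]=\frac{m^\nu(x,t)-x}{1-t},\qquad m^\nu(x,t)=\E[X_1\mid X_t=x].
\]
Differentiating Bayes' formula gives
\begin{equation}\label{eq:jac}
\nabla\log p_t^\nu=\frac{t\,m^\nu-x}{(1-t)^2},\qquad
\partial_xv^\nu=\frac{t\,\Cov(X_1\mid X_t=x)}{(1-t)^3}-\frac{I_D}{1-t}.
\end{equation}
Away from $t=1$, the field $v^\nu$ is smooth and globally Lipschitz in $x$. It satisfies $\partial_tp_t^\nu+\nabla\cdot(p_t^\nu v^\nu)=0$, so its flow carries $p_s^\nu$ to $p_t^\nu$.

\paragraph{Optimization.}
Fix any grid $1=t_0>\dots>t_K=\tb$ with $t_k/t_{k+1}\le2$. Put $T=1-\tb$ and $I_k=[1-t_k,1-t_{k+1})$. Let $\omega(t)=t_k$ on $I_k$, so that $1-t\le\omega(t)\le2(1-t)$. The excess risk of a field $u$ is
\[
R_\nu(u)=\int_0^T\omega(t)\int|u-v^\nu|^2\,p_t^\nu\,dx\,dt .
\]

\subsection{Neural network class}

A \emph{piecewise network} is a field $u(x,t)$ that coincides on each slab $I_k$ with a ReLU network from $\R^{D+1}$ to $\R^D$. An architecture prescribes, for each $k$, bounds on the depth, the width, the number of nonzero parameters (the sparsity) and their magnitude.

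\subsection{Estimation and sampling}\label{sec:est}

We observe $n$ independent pairs $(X_{1,j},X_{0,j})\sim\pi\otimes N(0,I_D)$, with interpolations $X_{t,j}$. Set
\begin{equation}\label{eq:loss}
\widehat{\mathcal L}(u)=\frac1n\sum_{j=1}^n\int_0^T\omega(t)\,\big|u(X_{t,j},t)-(X_{1,j}-X_{0,j})\big|^2dt .
\end{equation}
The output $\pi^u$ of a field $u$ is the law of $\widehat X_T$, where $d\widehat X_t/dt=u(\widehat X_t,t)$ and $\widehat X_0\sim N(0,I_D)$.

\paragraph{The original estimator.}
In \cite{KWL}, the loss \eqref{eq:loss} is minimized without the weight $\omega$. The minimum is over piecewise networks that are continuous in $t$ and satisfy
\begin{equation}\label{eq:old}
\|u(\cdot,t)\|_\infty\lesssim\frac{\sqrt\ell}{1-t},\qquad
\langle u(x,t)-u(y,t),x-y\rangle\le\frac{C_{\rm Lip}\,|x-y|^2}{(1-t)^{1-\xi}} .
\end{equation}
The architecture is that of \cite[Theorem 1]{KWL}. Our proof for this estimator works for any architecture.

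\paragraph{The modified estimator.}
On $I_k$ we allow depth $C\ell^2$, width $CN_k$, sparsity $CN_k\ell^2$ and parameters of size $n^C$, where $C$ is a large constant and
\[
N_k=h^{2-d}\,(t_k\vee h)^{-2}\,\ell^d\le n^{d/(2\alpha+d)}\ell^d .
\]
Let $\Lambda\asymp\sqrt\ell$ be the bound in Lemma~\ref{lem:typ}. The class $\U$ consists of the piecewise networks of this architecture with $\|u\|_\infty\le\Lambda$ such that
\begin{equation}\label{eq:adm}
\text{for some }\nu\in\cP:\qquad |u(x,t)-v^\nu(x,t)|\le\eta\quad\text{whenever }t<T\text{ and }p_t^\nu(x)\ge\eta .
\end{equation}
Thus $u$ must be, numerically, the velocity of some distribution. The constraint involves neither $\pi$ nor $\M$, and $\nu$ need not be smooth or low-dimensional. The estimator is any measurable $\widehat v\in\U$ with $\widehat{\mathcal L}(\widehat v)\le\inf_\U\widehat{\mathcal L}+1/n$.

There are three changes from \cite{KWL}. First, the bound $\Lambda$ and \eqref{eq:adm} replace their constraints. Second, the loss is weighted. Weights that are constant on slabs have no effect when the slabs are fitted separately, but \eqref{eq:adm} couples the slabs. Third, the early networks are wider, although none exceeds the largest network in \cite{KWL}.

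\section{Theoretical results}\label{sec:res}

\paragraph{Smooth manifold.}
Call $\M$ $\beta$-smooth if, at every $y\in\M$, orthogonal projection onto the tangent space has a local inverse on a ball of fixed radius, with uniformly bounded $\beta$-H\"older norm. The following assumptions are those of \cite{KWL}.

\begin{assumption}\label{a1}
The support of $\pi$ is a compact $d$-dimensional manifold $\M\subset[-C_\M,C_\M]^D$ without boundary. It is $\beta$-smooth with $\beta\ge2$ and has reach at least $\tau>0$.
\end{assumption}

\begin{assumption}\label{a2}
With respect to volume on $\M$, the law $\pi$ has a density that is bounded below by a positive constant and is $\alpha$-H\"older, with $0\le\alpha\le\beta-1$. For $\alpha=0$ this means bounded.
\end{assumption}

\begin{assumption}\label{a3}
For some $\xi\in(0,1)$ and some constant $L_\star$, one has $\lambda_{\max}(\partial_xv^\pi(x,t))\le L_\star(1-t)^{\xi-1}$ for all $x\in\R^D$ and $t<T$.
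\end{assumption}

Write $\rho(z)=\operatorname{dist}(z,\M)$. We use standard facts about reach \cite[Theorems 4.8 and 4.18]{Fe}. The nearest-point map $\Pi$ is continuous on $\{\rho<\tau\}$ and $2$-Lipschitz on $\{\rho\le\tau/2\}$. For $y,y'\in\M$, the component of $y'-y$ normal to $\M$ at $y$ has length at most $|y'-y|^2/2\tau$. Normal coordinates on $\{\rho\le\tau/2\}$ have bounded Jacobian. The manifold is covered by $O(r^{-d})$ balls of radius $r\le1$, and every ball of radius $r$ has $\pi$-mass $O(r^d)$.

Statements about the modified estimator assume that $n$ exceeds a constant. This loses nothing, since for bounded $n$ the zero field has bounded error.

\begin{theorem}[Velocity field estimation]\label{thm:vel}
Let $d\ge3$ and $h^\beta\le\tb\le h$. Under Assumptions \ref{a1} and \ref{a2}, the class $\U$ is nonempty, and the modified estimator satisfies
\[
\E R_\pi(\widehat v)\le C\,n^{-\frac{2\alpha+2}{2\alpha+d}}\log^{d+7}n .
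\]
\end{theorem}

The proof is in Appendix~\ref{app:vel}. We approximate the measure $\pi$ in $\W_2$ and evaluate the velocity of the approximation by quadrature. An entropy identity converts the Wasserstein error into a bound on the bias.

\begin{theorem}[Main result]\label{thm:main}
Let $d\ge3$ and $n\ge3$, and let Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}[label=\Alph*.,leftmargin=*]
\item \textup{(Theorem 2 of \cite{KWL}.)} Suppose that Assumption \ref{a3} holds, that $1>\xi\ge C_{\rm Lip}/\log\log n$, and that $\tb=h^\beta\ell^{\beta+1}$ or $\tb=h^\beta\ell^\beta$. Then the original estimator satisfies
\begin{equation}\label{eq:A}
\E\,\W(\pi^{\widehat v},\pi)\le C\Big(n^{-\frac{\beta}{2\alpha+d}}\log^{\beta\vee2}n+n^{-\frac{\alpha+1}{2\alpha+d}}\log^{d+9}n+n^{-1/2}\log^4n\Big).
\end{equation}
\item \textup{(Without Assumption \ref{a3}.)} Suppose that $\M$ is connected and $h^\beta\le\tb\le h$. Then the modified estimator satisfies
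\begin{equation}\label{eq:B}
\E\,\W(\pi^{\widehat v},\pi)\le C\Big(\tb+n^{-\frac{\alpha+1}{2\alpha+d}}\log^{d/2+4}n\Big).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The first stopping time in part A is the one in the statement of \cite{KWL}, and the second is the one used in its proof. For the second, \eqref{eq:B} implies \eqref{eq:A}. For $\tb=h^{\alpha+1}$, the bound \eqref{eq:B} matches the minimax lower bound \cite{TY23,Di} up to logarithms.

Connectedness cannot be dropped from part B. Put masses $\frac12\pm n^{-1/2}$ on two disjoint spheres, and then swap them. The two laws are at $\W$-distance of order $n^{-1/4}$, and their $n$-fold products have bounded relative entropy. By Le Cam's method no estimator beats $n^{-1/4}$ on both, and this is slower than $h^{\alpha+1}$ when $d<2\alpha+4$.

\begin{table}[h]
\centering\small
\caption{Results with exponent $(\alpha+1)/(2\alpha+d)$.}
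\begin{tabular}{lllll}
\toprule
&Support&Sampler&Metric&Source of stability\\
\midrule
\cite{TY24,Zh,Fu}&manifold&SDE&$\mathrm W_1$&sampling noise\\
\cite{SAL}&convex&SDE or ODE&$\mathrm W_1$&one-sided bound, proved\\
\cite{GJ}&cube&ODE&$\W$&one-sided bound, proved\\
\cite{KWL}&manifold&ODE&$\W$&one-sided bound, assumed\\
Theorem \ref{thm:main}B&connected manifold&ODE&$\W$&constraint \eqref{eq:adm}, shown feasible\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Part A is a complete proof of the theorem of \cite{KWL}, but it shows that the theorem has no content for large $n$. Part B supplies that content for a modified estimator. We do not prove that the original estimator converges when Assumption~\ref{a3} is removed. Like \cite{KWL}, we leave aside optimization and ODE discretization.

\paragraph{Future work.}
We know no efficient way to enforce \eqref{eq:adm}. It would be useful to find a tractable penalty with the same effect, and to decide whether unconstrained networks attain the rate under deterministic sampling.

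\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Posterior covariance and the one-sided Lipschitz condition}

\begin{lemma}\label{lem:cov}
Under Assumption \ref{a1}, for every $t\in(0,1)$,
\[
\sup_x\lambda_{\max}\big(\partial_xv^\pi(x,t)\big)\ge\frac{t\,\tau^2}{D(1-t)^3}-\frac1{1-t}.
\]
\end{lemma}

\begin{proof}
Some point of $\conv\M$ has $\rho\ge\tau$. Otherwise $\Pi$ would retract $\conv\M$ onto $\M$, and $\M$ would be contractible. This is impossible, because a closed $d$-manifold has $H_d(\M;\mathbb Z/2)\ne0$ \cite[Theorem 3.26]{Ha}.

The posterior of $X_1$ given $X_t=x$ is proportional to $e^{\langle\theta,y\rangle}\gamma(dy)$, where $\theta=tx/(1-t)^2$ and $\gamma$ is a finite measure with support $\M$ that does not depend on $x$. As for any exponential family \cite{Br}, every $z$ in the relative interior of $\conv\M$ is a posterior mean. Indeed, on the span of $\M-z$, the convex function $\theta\mapsto\int e^{\langle\theta,y-z\rangle}\gamma(dy)$ tends to infinity along every ray. It therefore has a minimizer, at which the posterior mean equals $z$. At the corresponding $x$,
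\[
\tr\Cov(X_1\mid X_t=x)=\E\big[|X_1-z|^2\mid X_t=x\big]\ge\rho(z)^2 .
\]
Take the supremum over $z$ and use \eqref{eq:jac}.
\end{proof}

\begin{remark}
For the uniform law on the unit sphere $S^d$, the posterior at $x=0$ is uniform. The largest eigenvalue there is $t/((d+1)(1-t)^3)-1/(1-t)$. The verification of Assumption~\ref{a3} in \cite[Appendix C]{KWL} requires the posterior potential to have a positive definite Hessian on all of $\M$, which fails at its maximum.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of part A]
If $\tb\le1/2$, let $t\uparrow T$ in Lemma~\ref{lem:cov} and Assumption~\ref{a3}. This gives $\tau^2/(2D\tb^3)\le(1+L_\star)/\tb$. So in every case
\[
\tb\ge\min\Big\{\frac12,\ \frac{\tau}{\sqrt{2D(1+L_\star)}}\Big\}.
\]
Since $\tb$ tends to zero polynomially in $n$, we have $n\le n_0$ for a constant $n_0$. The first bound in \eqref{eq:old} now gives $|\widehat X_T-\widehat X_0|\lesssim\sqrt\ell\,\log(1/\tb)\lesssim1$, and hence $\W(\pi^{\widehat v},\pi)\lesssim1$. The bracket in \eqref{eq:A} is at least $n_0^{-1/2}$, so \eqref{eq:A} holds.
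\end{proof}

The argument is unchanged if $L_\star$ may grow like $\log n$. It therefore also covers the reading in which $v^\pi$ is only required to meet the one-sided constraint in \eqref{eq:old} with $C_{\rm Lip}\le\log\log n$.

\begin{proof}[Proof of part B]
By Proposition~\ref{prop:stab} below, Jensen's inequality and Theorem~\ref{thm:vel},
\[
\E\,\W(\pi^{\widehat v},\pi)\lesssim\tb+\sqrt{\ell\,\E R_\pi(\widehat v)}\lesssim\tb+h^{\alpha+1}\ell^{d/2+4}.\qedhere
\]
\end{proof}

From here on, Assumptions \ref{a1} and \ref{a2} hold, $d\ge3$, $n$ is large, and $\delta\le\tb\le h$. Note that $\delta\le h^{\alpha+1}$ and $\log(1/\delta)\asymp\ell$.

\section{Error accumulation}

\begin{proposition}[Risk controls the sampler]\label{prop:stab}
If $\M$ is connected, every $u\in\U$ satisfies $\W^2(\pi^u,\pi)\lesssim\tb^2+\ell\,R_\pi(u)$.
\end{proposition}

We compare both $\pi$ and $\pi^u$ with the measure $\nu$ in \eqref{eq:adm}. Put $\varepsilon=\tb/(1-\tb)$ and $s_j=2^j\varepsilon$ for $0\le j\le J$, where $J\asymp\ell$ is defined by $\frac12<s_J\le1$. For $\nu\in\cP$, write $H_j=H(\pi*\varphi_{s_j},\nu*\varphi_{s_j})$.

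\subsection{Gaussian smoothing}

\begin{lemma}[Typical set]\label{lem:typ}
There is $\Lambda=C\sqrt\ell$ such that the following holds for all $\nu\in\cP$ and $t\le T$. On $\cS_t^\nu=\{p_t^\nu\ge\eta\}$ we have $|x|+|v^\nu(x,t)|\le\Lambda$. For all $a>0$ and all $u$ with $\|u\|_\infty\le\Lambda$,
\[
\int_{\{p_t^\nu<a\}}p_t^\nu\lesssim\sqrt a,\qquad\int_{(\cS_t^\nu)^c}|u-v^\nu|^2p_t^\nu\lesssim\delta^3 .
\]
\end{lemma}

\begin{proof}
On $\cS_t^\nu$, Bayes' formula gives
\[
\E\big[e^{|X_0|^2/2}\mid X_t=x\big]=\frac{(2\pi(1-t)^2)^{-D/2}}{p_t^\nu(x)}\le\frac{\delta^{-D}}{\eta}.
\]
By Jensen's inequality, $\E[|X_0|\mid X_t=x]\lesssim\sqrt\ell$. Both $|x|$ and $|v^\nu|$ exceed this conditional mean by at most a constant.

All moments of $X_t$ are bounded, so $\int\sqrt{p_t^\nu}\lesssim1$ by Cauchy--Schwarz. This gives the first integral bound. Since $\E|v^\nu(X_t,t)|^4\le\E|X_1-X_0|^4\lesssim1$, Cauchy--Schwarz bounds the second integral by $C\ell\eta^{1/4}\lesssim\delta^3$.
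\end{proof}

\begin{lemma}[Risk and entropy]\label{lem:ent}
For every $\nu\in\cP$ and every field $u$:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $\KL(p_t^\pi\|p_t^\nu)\le\dfrac{t^2\,\W^2(\pi,\nu)}{2(1-t)^2}$ and $R_\pi(v^\nu)\lesssim\ell\,\W^2(\pi,\nu)$;
\item $\sum_js_j^2H_j^2\lesssim R_\pi(u)+R_\nu(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\mu,\lambda\in\cP$ let $\kappa(t)=\KL(p_t^\mu\|p_t^\lambda)$, so $\kappa(0)=0$. Use the two continuity equations and integrate by parts, as the Gaussian tails allow. With \eqref{eq:jac} this gives
\begin{equation}\label{eq:kl}
\kappa'(t)=\int\Big\langle v^\mu-v^\lambda,\nabla\log\frac{p_t^\mu}{p_t^\lambda}\Big\rangle p_t^\mu=\frac t{1-t}\int|v^\mu-v^\lambda|^2p_t^\mu .
\end{equation}

(a) Take $(\mu,\lambda)=(\pi,\nu)$. The first claim is joint convexity of relative entropy along an optimal coupling. For the second, integrate by parts in time:
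\[
\tfrac12R_\pi(v^\nu)\le\int_0^T\frac{(1-t)^2}{t}\kappa'\,dt=\frac{\tb^2}{T}\kappa(T)+\int_0^T\frac{1-t^2}{t^2}\kappa\,dt\le\Big(\frac12+\log\frac1\tb\Big)\W^2(\pi,\nu).
\]

(b) By scaling, $\KL(\mu*\varphi_s\|\lambda*\varphi_s)=\kappa(1/(1+s))$. The sum of $s_j^2$ over those $j$ with $s_j\le(1-t)/t$ is $O((1-t)^2)$. Hence \eqref{eq:kl} gives
\[
\sum_js_j^2H^2(\mu*\varphi_{s_j},\lambda*\varphi_{s_j})\lesssim\int_0^T(1-t)^2\kappa'\,dt\le R_\mu(v^\lambda).
\]
Take $\lambda=(\pi+\nu)/2$, apply this with $\mu=\pi$ and with $\mu=\nu$, and use the triangle inequality. We get $\sum_js_j^2H_j^2\lesssim R_\pi(v^\lambda)+R_\nu(v^\lambda)$. Finally, $v^\lambda=(p_t^\pi v^\pi+p_t^\nu v^\nu)/(p_t^\pi+p_t^\nu)$ minimizes $p_t^\pi|u-v^\pi|^2+p_t^\nu|u-v^\nu|^2$ pointwise.
\end{proof}

\subsection{A multiscale transport inequality}

\begin{lemma}[A smooth test function]\label{lem:dual}
Let $(X,Y)$ be a $\W$-optimal coupling of two measures in $\cP$. There is $f:\R^D\to\R$ with $2$-Lipschitz gradient such that, almost surely,
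\[
f(Y)-f(X)\ge\tfrac12|X-Y|^2,\qquad|\nabla f(X)|\vee|\nabla f(Y)|\le2|X-Y| .
\]
\end{lemma}

\begin{proof}
By the Knott--Smith criterion \cite[Theorem 2.12]{Vi}, $Y\in\partial\psi(X)$ almost surely for some lower semicontinuous convex $\psi$. Its Moreau envelope $e(w)=\min_x\{\psi(x)+|x-w|^2/2\}$ is differentiable, $2\nabla e-\mathrm{id}$ is $1$-Lipschitz, and $\nabla e(x+y)=y$ whenever $y\in\partial\psi(x)$ \cite{Mo}. Put $f(z)=e(2z)-|z|^2$. Then $\nabla f$ is $2$-Lipschitz and equals $Y-X$ at $(X+Y)/2$. This gives the gradient bounds. Integrating along the segment gives $f(Y)-f(X)\ge|X-Y|^2\int_{-1/2}^{1/2}(1-2|r|)\,dr$.
\end{proof}

\begin{lemma}\label{lem:tr}
If $\M$ is connected, then every $\nu\in\cP$ satisfies
\[
\W^2(\pi,\nu)\lesssim\Gamma^2,\qquad\text{where}\quad\Gamma^2=\varepsilon^2+J\sum_{j=0}^Js_j^2H_j^2 .
\]
\end{lemma}

\begin{proof}
Let $X\sim\pi$ and $Y\sim\nu$ be optimally coupled, and let $W=\|X-Y\|_2$. Take $f$ from Lemma~\ref{lem:dual}, normalized by $\E f(X)=0$. Then $|f|\lesssim1$ on $\M$. The Poincar\'e inequality gives
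\[
\|f(X)\|_2\lesssim\|\nabla f(X)\|_2\le2W .
\]
This is the only use of connectedness. (The Poincar\'e constant is bounded by chaining the Euclidean inequality over boundedly many overlapping charts.) Let $a_j$ be the value at time $s_j^2$ of a Brownian motion in $\R^D$ independent of $(X,Y)$.

\medskip\noindent\textbf{Step 1: make the test function constant along normals.}
Let $F=\chi(\rho)\,f\circ\Pi$, where $\chi$ equals $1$ on $[0,\tau/4]$, equals $0$ on $[\tau/2,\infty)$, and is linear in between. Then $F$ is bounded and Lipschitz, $F=f$ on $\M$, and almost everywhere
\begin{equation}\label{eq:gradF}
|\nabla F|\lesssim\mathbf 1_{\{\rho\le\tau/2\}}\big(|\nabla f|\circ\Pi+\mathbf 1_{\{\rho\ge\tau/4\}}|f|\circ\Pi\big)\lesssim|\nabla f|+\rho .
\end{equation}
The right side is Lipschitz and is at most $3|X-Y|$ at both $X$ and $Y$. Therefore
\begin{equation}\label{eq:crude}
|F(V+a)-F(V)|\lesssim|a|\,|X-Y|+|a|^2\qquad\text{for }V\in\{X,Y\},\ a\in\R^D .
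\end{equation}
The same bound holds for $f$. Moving $Y$ to a nearest point of $\M$, where $F=f$, and using $\rho(Y)\le|X-Y|$, we obtain
\begin{equation}\label{eq:fF}
|f(Y)-F(Y)|\lesssim\rho(Y)\,|X-Y| .
\end{equation}

\medskip\noindent\textbf{Step 2: under $\pi$ the quadratic term disappears.}
The bound on the mass of balls gives $\int e^{-|z-y|^2/4r^2}\pi(dy)\lesssim r^d$. Hence $\pi*\varphi_r(z)\lesssim r^{d-D}e^{-\rho(z)^2/4r^2}$ for every $r>0$. This has bounded integral over each normal fibre. By the first bound in \eqref{eq:gradF} and the lower bound on the density,
\[
\int|\nabla F|^2\,(\pi*\varphi_r)\lesssim\int(|\nabla f|^2+f^2)\,d\pi\lesssim W^2 .
\]
Integrate $\nabla F$ along the segment from $X$ to $X+a_j$ and use $|z|^2\varphi_1(z)\lesssim\varphi_2(z)$. This gives
\begin{equation}\label{eq:fine}
\|F(X+a_j)-F(X)\|_2\lesssim s_jW .
\end{equation}

\medskip\noindent\textbf{Step 3: $\nu$ lies close to $\M$.}
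Take $r_j=Cs_j\sqrt{j+1}$, with $C$ so large that $\Pp(|a_j|>r_j)\le8^{-j}/2$. By \eqref{eq:hel} and $\rho(X+a_j)\le|a_j|$,
\[
\tfrac12\Pp(\rho(Y)>2r_j)\le\Pp(\rho(Y+a_j)>r_j)\le8^{-j}+2H_j^2 .
\]
Since $r_{j+1}\le3r_j$ and $\rho(Y)\lesssim r_J$, it follows that
\begin{equation}\label{eq:dist}
\E\rho(Y)^2\lesssim r_0^2+\sum_jr_j^2(8^{-j}+H_j^2)\lesssim\Gamma^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: telescope over noise levels.}
Put $\Delta_j(V)=F(V+a_j)-F(V+a_{j+1})$ for $j<J$, and $\Delta_J(V)=F(V+a_J)$. These sum to $F(V+a_0)$. Each $\Delta_j(V)$ is obtained from $V+a_j$ by a fixed Markov kernel, so the laws of $\Delta_j(X)$ and $\Delta_j(Y)$ are within Hellinger distance $H_j$. Apply Cauchy--Schwarz, and then \eqref{eq:hel} to $|\Delta_j|\wedge b$. For any $b>0$,
\begin{align*}
|\E\Delta_j(Y)-\E\Delta_j(X)|&\le H_j\big(\|\Delta_j(X)\|_2+\|\Delta_j(Y)\|_2\big)\\
&\le H_j\big(2\|\Delta_j(X)\|_2+bH_j+\|(|\Delta_j(Y)|-b)_+\|_2\big).
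\end{align*}
Choose $b=CJs_j^2$ with $C$ large. For $j<J$, the first norm is $O(s_jW)$ by \eqref{eq:fine}. The last norm is $O(s_jW+s_j^22^{-J})$, by \eqref{eq:crude} and Gaussian tails. Both bounds also hold for $j=J$, because $s_J>1/2$, $\|F(X)\|_2\lesssim W$ and $F$ is bounded. As $2^{-J}<2\varepsilon$ and $\sum_js_jH_j\lesssim\Gamma$, summation gives
\[
|\E F(Y+a_0)-\E F(X+a_0)|\lesssim\Gamma(W+\Gamma).
\]
By \eqref{eq:crude}, removing $a_0$ costs $O(\varepsilon W+\varepsilon^2)$. By \eqref{eq:fF} and \eqref{eq:dist}, replacing $F$ by $f$ costs $O(\Gamma W)$. Thus $\frac12W^2\le\E[f(Y)-f(X)]\lesssim\Gamma(W+\Gamma)$, and so $W\lesssim\Gamma$.
\end{proof}

\subsection{The flow of a constrained network}

The tolerance in \eqref{eq:adm} is so small that a polynomial loss is affordable. The Jacobian determinant provides such a bound, with no Lipschitz estimate.

\begin{lemma}\label{lem:flow}
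If $u\in\U$ and $\nu$ is as in \eqref{eq:adm}, then $\W(\pi^u,\nu)\lesssim\tb$.
\end{lemma}

\begin{proof}
Write $p_t=p_t^\nu$, and let $\Phi_t$ be the flow of $v^\nu$ from time $t$ to time $T$. By \eqref{eq:jac}, along a trajectory $\partial_xv^\nu=\Sigma_s-I_D/(1-s)$ with $\Sigma_s\succeq0$. The largest eigenvalue of $\Sigma_s$ is at most its trace. Liouville's formula and change of variables therefore give
\begin{equation}\label{eq:det}
1\vee\|\partial_x\Phi_t(x)\|_{\rm op}\le e^{\int_t^T\tr\Sigma_s\,ds}=\Big(\frac{1-t}{\tb}\Big)^D\det\partial_x\Phi_t(x)\le\delta^{-D}\frac{p_t(x)}{p_T(\Phi_t(x))}.
\end{equation}
Let $V_t=\Phi_t(\widehat X_t)$. Then $V_0\sim p_T$ and $V_T=\widehat X_T$, and for almost every $t$,
\[
\dot V_t=\partial_x\Phi_t(\widehat X_t)\,(u-v^\nu)(\widehat X_t,t).
\]
Note that $p_t\le\delta^{-D}$ and $|\nabla p_T|\le\delta^{-D-1}$. As long as $p_T(V_t)\ge\delta^{4D}$, inequality \eqref{eq:det} gives $p_t(\widehat X_t)\ge\delta^{5D}\ge\eta$ and $\|\partial_x\Phi_t(\widehat X_t)\|_{\rm op}\le\delta^{-6D}$. Then $|\dot V_t|\le\delta^{6D}$ by \eqref{eq:adm}, and $p_T(V_t)$ changes at rate at most $\delta^{5D-1}<\delta^{4D}$.

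So if $p_T(V_0)\ge2\delta^{4D}$, the condition persists until time $T$, and $|V_T-V_0|\le\delta^{6D}$. By Lemma~\ref{lem:typ} the remaining event has probability $O(\delta^{2D})$. Since $\|u\|_\infty\le\Lambda$, we have $\E|V_T-V_0|^4\lesssim\ell^2$. Hence $\E|V_T-V_0|^2\lesssim\ell\delta^D\lesssim\tb^2$. Finally, $\W(p_T,\nu)\le\tb\,\|X_1-X_0\|_2\lesssim\tb$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
By \eqref{eq:adm} and Lemma~\ref{lem:typ}, $R_\nu(u)\lesssim\delta^3$. Lemmas \ref{lem:tr} and \ref{lem:ent}(b) give
\[
\W^2(\pi,\nu)\lesssim\tb^2+\ell\big(R_\pi(u)+\delta^3\big)\lesssim\tb^2+\ell R_\pi(u).
\]
Combine this with Lemma~\ref{lem:flow}.
\end{proof}

\section{Velocity field}\label{app:vel}

\subsection{Estimation}

\begin{proof}[Proof of Theorem \ref{thm:vel}]
Lemma~\ref{lem:app} below provides $u^\circ\in\U$ with $R_\pi(u^\circ)\lesssim h^{2\alpha+2}\ell^2$. Fix a slab $I_k$ and let $R_k$ be its contribution to $R_\pi$. Write $P_n$ for the sample mean. Evaluating the fields at $(X_t,t)$, define the loss difference
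\[
\zeta_u=t_k\int_{I_k}\big\langle u-u^\circ,\ u+u^\circ-2(X_1-X_0)\big\rangle\,dt,\qquad\text{so that}\quad\E\zeta_u=R_k(u)-R_k(u^\circ).
\]
Let $\zeta_u'=\zeta_u\mathbf 1\{|X_0|\le C\sqrt\ell\}$, where the discarded event has probability at most $n^{-2}$. With $b_k=C'\ell\,t_k|I_k|$, the bound $\Lambda$ and Cauchy--Schwarz give
\[
\E\sup_u|\zeta_u-\zeta_u'|\le b_k/n,\qquad|\zeta_u'|\le b_k,\qquad\E(\zeta_u')^2\le b_k\big(R_k(u)+R_k(u^\circ)\big).
\]
By Bernstein's inequality, for fixed $u$ and with probability at least $1-e^{-z}$,
\[
\E\zeta_u'-P_n\zeta_u'\le\tfrac12\big(R_k(u)+R_k(u^\circ)\big)+2b_kz/n .
\]

On inputs of size $O(\sqrt\ell)$, our networks are $n^{O(\ell^2)}$-Lipschitz in their parameters. Choose the positions of the $O(N_k\ell^2)$ nonzero parameters and round their values. This shows that, on these inputs and this slab, $\U$ contains a uniform $1/n$-net of log-cardinality $O(N_k\ell^5)$. Passing from $u$ to its net point changes $\zeta_u'$, and therefore $R_k(u)$, by $O(b_k/n)$. A union bound and integration in $z$ now give
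\[
\E\sup_{u\in\U}\Big\{\tfrac12R_k(u)-\tfrac32R_k(u^\circ)-P_n\zeta_u\Big\}\lesssim\frac{b_kN_k\ell^5}{n}\lesssim\frac{h^{2-d}\ell^{d+6}}{n}\cdot\frac{|I_k|}{t_k}.
\]
Take $u=\widehat v$ and sum over $k$. The empirical terms add up to $\widehat{\mathcal L}(\widehat v)-\widehat{\mathcal L}(u^\circ)\le1/n$. Since $\sum_k|I_k|/t_k\le\log(1/\tb)$ and $h^{2-d}/n=h^{2\alpha+2}$, we conclude that $\E R_\pi(\widehat v)\le3R_\pi(u^\circ)+Ch^{2\alpha+2}\ell^{d+7}$.
\end{proof}

\subsection{Approximation}

\begin{lemma}[Velocity field approximation]\label{lem:app}
There is $u^\circ\in\U$ with $R_\pi(u^\circ)\lesssim h^{2\alpha+2}\ell^2$.
\end{lemma}

\begin{proof}
\textbf{Step 1: a piecewise polynomial measure.}
Use a smooth partition of unity to write $\pi=\sum_i(\Psi_i)_\#(w_i\,dz)$. Here the $\Psi_i$ are $O(1)$ inverse tangent projections, defined on cubes in $\R^d$. Thus $O_i^\top(\Psi_i(z)-y_i)=z$, where $y_i$ is the base point and $O_i$ is an orthonormal tangent frame. The weights $w_i\ge0$ are $\alpha$-H\"older, because the volume element is $(\beta-1)$-H\"older.

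Divide each domain into cubes $Q$ of side comparable to $h$. On $Q$, let $\Psi_Q$ be the Taylor polynomial of $\Psi_i$ of degree $\lceil\beta\rceil-1\ge1$. It is $O(1)$-Lipschitz, lies within $O(h^\beta)$ of $\Psi_i$, and still satisfies
\begin{equation}\label{eq:graph}
O_i^\top(\Psi_Q(z)-y_i)=z .
\end{equation}
Add $Ch^\alpha$ to the Taylor polynomial of $w_i$ of degree $\lceil\alpha\rceil-1$, which is zero if $\alpha=0$. This gives a polynomial $q$ with $w_i<q\le w_i+O(h^\alpha)$ on $Q$. Put $w_Q=cq\ge0$, where $c=\int_Qw_i/\int_Qq$. By equivalence of norms on polynomials of bounded degree, $(1-c)\sup_Qq\lesssim(1-c)|Q|^{-1}\int_Qq\lesssim h^\alpha$. So $w_Q-w_i$ is $O(h^\alpha)$ and has mean zero on $Q$. Define
\[
\pi'=\sum_Q(\Psi_i)_\#(w_Q\mathbf 1_Q\,dz),\qquad\nu=\sum_Q(\Psi_Q)_\#(w_Q\mathbf 1_Q\,dz)\in\cP .
\]
Take $f$ from Lemma~\ref{lem:dual} for the pair $(\pi,\pi')$. The Poincar\'e inequality on each cube, with the lower bound on the density, gives
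\[
\tfrac12\W^2(\pi,\pi')\le\sum_Q\int_Q(f\circ\Psi_i)(w_Q-w_i)\lesssim h^{\alpha+1}\int|\nabla f|\,d\pi\le2h^{\alpha+1}\W(\pi,\pi').
\]
Also $\W(\pi',\nu)\lesssim h^\beta$. Therefore $\W(\pi,\nu)\lesssim h^{\alpha+1}$.

\medskip\noindent\textbf{Step 2: quadrature.}
Fix a slab $I_k$ and a large constant $A$. Write $\sigma=1-t\in[t_k/2,t_k]$, $g(z)=e^{-|z|^2/2}$ and $G(y)=g((x-ty)/\sigma)$. Then
\[
v^\nu=\frac1\sigma\Big(\frac{\mathcal I_1}{\mathcal I_0}-x\Big),\qquad(\mathcal I_0,\mathcal I_1)=\int(1,y)\,G(y)\,\nu(dy).
\]
We approximate this integral within $O(n^{-A})$, uniformly in $x$ and $t\in I_k$, by a sum of $O(N_k)$ terms of the form $c\,(1,y)\,G(y)$. Each weight $c$ and node $y$ will be computable from $(x,t)$ in $O(1)$ operations.

\smallskip\emph{Case $t_k\ge h$: fixed nodes.}
Split the support of $\nu$ into $O(t_k^{-d})$ pieces, each within $O(t_k)$ of some $y_0\in\M$. On one piece, write $y-y_0=a+b$ with $a$ tangent and $b$ normal at $y_0$. Then $|a|\lesssim t_k$ and $|b|\lesssim t_k^2+h^\beta\lesssim t_k^2$. The kernel factors as
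\[
G(y)=g(z_1-ta/\sigma)\,g(z_2-tb/\sigma),
\]
where $z_1,z_2$ are the tangent and normal parts of $(x-ty_0)/\sigma$. Since $g$ is the Gaussian characteristic function, its $m$th derivative in a unit direction is at most $\E|N(0,1)|^m\le\sqrt{m!}$. The Taylor remainders of order $m$ of the two factors are thus at most $C^m/\sqrt{m!}$ and $(Ct_k)^m/\sqrt{m!}$.

For accuracy $n^{-A}$, degree $O(\ell)$ suffices in both $a$ and $b$. If $t_k\le\sqrt h$, degree $O(1)$ suffices in $b$. So on this piece, $(1,y)G(y)$ is within $O(n^{-A})$ of a space of polynomials that does not depend on $(x,t)$. Its dimension is $O(\ell^d)$ if $t_k\le\sqrt h$, and $O(\ell^D)$ otherwise. By Carath\'eodory's theorem, some positive measure with that many atoms in the closure of the piece has the same mass and the same integrals of these polynomials as $\nu$ on the piece. Use it as the quadrature rule.

If $t_k\le\sqrt h$, the total number of nodes is of order $t_k^{-d}\ell^d\le N_k$. Otherwise it is of order $t_k^{-d}\ell^D\le t_k^{-2}h^{(2-d)/2}\ell^D\lesssim N_k$, because $d\ge3$.

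\smallskip\emph{Case $t_k<h$: moving nodes.}
Here $t\ge1/2$. For each cube $Q$, put $z_*=O_i^\top(x/t-y_i)$. By \eqref{eq:graph}, $|x-t\Psi_Q(z)|\ge t|z-z_*|$. Hence $G\circ\Psi_Q\le n^{-A}$ outside the box
\[
Q'=Q\cap\{z:\|z-z_*\|_\infty\le Ct_k\sqrt\ell\}.
\]
On $Q'$, the quantity $|x-t\Psi_Q|/\sigma$ varies by $O(\sqrt\ell)$. So either $G\circ\Psi_Q\le n^{-A}$ on all of $Q'$, or its exponent is $O(\ell)$ on all of $Q'$. In the second case, truncate the exponential series after $O(\ell)$ terms. In both cases, the integrand $(1,\Psi_Q)(G\circ\Psi_Q)w_Q$ is within $O(n^{-A})$ of a polynomial of degree $O(\ell)$ on $Q'$.

The tensor Gauss--Legendre rule on $Q'$ with $O(\ell^d)$ nodes is exact for such polynomials and has positive weights. Its error is therefore $O(n^{-A}|Q|)$. The endpoints of $Q'$ are found by clipping the coordinates of $z_*\pm Ct_k\sqrt\ell$ to the sides of $Q$, and an empty box gets volume zero. The Gauss nodes are affine in these endpoints, and the Gauss weights are fixed multiples of the volume. There are $O(h^{-d}\ell^d)=O(N_k)$ nodes in all.

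\medskip\noindent\textbf{Step 3: the network.}
On $\cS_t^\nu$ we have $\mathcal I_0\ge\delta^D\eta$ and $|x|\le\Lambda$. For $A$ large enough, the quadrature denominator is at least $\delta^D\eta/2$ there, and the quadrature formula gives $v^\nu$ within $\eta/2$. Lemma~\ref{lem:nn} implements this formula within $\eta/2$ in the prescribed architecture. Clip each output coordinate to $[-\Lambda,\Lambda]$; by Lemma~\ref{lem:typ} this does not increase the error on $\cS_t^\nu$. The same $\nu$ is used on every slab, so the resulting field $u^\circ$ satisfies \eqref{eq:adm} and belongs to $\U$.

\medskip\noindent\textbf{Step 4: its risk.}
Cover $\R^D$ by three sets. By Lemma~\ref{lem:ent}(a), $\cS_t^\nu$ contributes at most $2\eta^2+2R_\pi(v^\nu)\lesssim\ell h^{2\alpha+2}$ to $R_\pi(u^\circ)$. By Lemma~\ref{lem:typ}, $(\cS_t^\pi)^c$ contributes $O(\delta^3)$. On $\cS_t^\pi\setminus\cS_t^\nu$ we have $|u^\circ-v^\pi|^2\lesssim\ell$. By \eqref{eq:hel} and Lemmas \ref{lem:typ} and \ref{lem:ent}(a), this last set has $p_t^\pi$-mass $O(\sqrt\eta+h^{2\alpha+2}/(1-t)^2)$. Integrating against $\omega(t)$ bounds its contribution by $O(\ell^2h^{2\alpha+2})$.
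\end{proof}

\section{Simple network approximation}

We use one published construction \cite[Lemma A.2]{SH}. For each $m\ge1$, a ReLU network of depth $m+4$, width $6$ and parameters bounded by $1$ maps $[0,1]^2$ to $[0,1]$ and is within $2^{-m}$ of the product of its inputs.

\begin{lemma}\label{lem:nn}
Consider a formula with $O(1)$ stages and $O(N)$ operands in total, where $N\le n^{O(1)}$. Its operations are affine combinations, maxima and minima of two numbers, products of two numbers, $r\mapsto1/r$ and $r\mapsto e^{-r}$. Suppose that, on a given set of inputs, all constants and intermediate values are bounded by $n^{O(1)}$, reciprocals have $r\ge n^{-O(1)}$, and exponentials have $r\ge0$. Then for any fixed $A$, some ReLU network computes the formula within $n^{-A}$ on that set, with depth $O(\ell^2)$, width $O(N)$, sparsity $O(N\ell^2)$ and parameters of size $n^{O(1)}$.
\end{lemma}

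\begin{proof}
Affine maps, maxima and minima are computed exactly. In particular, we can clip every argument to its stated range. After rescaling, a product is computed to any polynomial accuracy with $m=O(\ell)$. For the remaining two operations, use
\[
\big|e^{-r}-(1-2^{-j}r)^{2^j}\big|\le2^{-j}r^2\quad(0\le r\le2^j),
\]
and, after rescaling $r$ into $[n^{-O(1)},1]$,
\[
2^j\prod_{i=0}^{j-1}\frac{1+(1-r)^{2^i}}2=\frac{1-(1-r)^{2^j}}r .
\]
In both cases $j=O(\ell)$ gives any polynomial accuracy. Each expression takes $O(j)$ successive products in $[0,1]$, whose errors are amplified by at most $C^j=n^{O(1)}$. Thus each nonlinear operation needs bounded width and depth $O(\ell^2)$.

Run the operations of each stage in parallel, and carry other values forward by $r=r_+-(-r)_+$. There are $O(1)$ stages, and each is $n^{O(1)}$-Lipschitz on the clipped ranges. A sufficiently high polynomial accuracy for each operation therefore gives total error $n^{-A}$.
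\end{proof}

\end{document}
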